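# AN ELEMENTARY PROOF OF ORACLE EFFICIENCY FOR THE SPLINE MEAN ESTIMATOR OF A FUNCTIONAL MOVING AVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Yang (2023) studied a functional moving average, diagonal in its principal components, that is observed with noise on an equispaced grid. Under smoothness, summability, error and knot-number conditions, they showed that the B-spline mean estimator is uniformly within $o_p(n^{-1/2})$ of the average of the $n$ unobserved curves. They deduced a simultaneous confidence band based on the true long-run covariance. This note gives a short proof of both results under the same assumptions. The limit theorem is obtained from the multivariate central limit theorem and the triangle inequality. Oracle efficiency is obtained from one moment inequality and one deterministic spline estimate, which is proved in full. No strong approximation theorem, tightness criterion or entropy bound is used.

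*Key words and phrases:* B-spline, elementary proof, functional moving average, oracle efficiency, simultaneous confidence band.

## 1. Introduction

A functional time series is a sequence of dependent random curves $\eta_t(\cdot)=m(\cdot)+\xi_t(\cdot)$ on $[0,1]$ with common mean $m(\cdot)$, see Bosq (2000). In place of the curves, one records

$$Y_{tj}=\eta_t(j/N)+\sigma(j/N)\varepsilon_{tj},\qquad 1\le t\le n,\quad 1\le j\le N, \tag{1.1}$$

with centered errors $\varepsilon_{tj}$. For independent curves, simultaneous confidence bands (SCBs) for $m(\cdot)$ were built from local linear smoothers in Degras (2011) and from splines in Cao et al. (2012). Chen and Song (2015) considered spline bands under physical dependence.

Li and Yang (2023) treated functional moving averages of infinite order. Their main result has two parts: a limit theorem for the average $\bar m$ of the true curves, and the asymptotic equivalence of the spline estimator $\hat m$ to $\bar m$. Their proof couples both the innovations and the errors with Gaussian variables. It then carries the first coupling through a truncated filter for a growing number of components, and verifies tightness. It uses seven lemmas, one of them a strong approximation theorem, and two further spline lemmas from Cao et al. (2012).

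Other methods cover neighboring problems. Degras (2008) and Berger et al. (2024) split a linear smoother of independent curves into bias, process and noise terms, and apply functional central limit theorems. The latter paper assumes compactly supported weights, and turns to Gaussian approximation when the errors are not sub-Gaussian. Wilk and Holzmann (2026) simplify that argument by letting the smoother act as an operator on the averaged process. They assume sub-Gaussian errors and, for time series, take the central limit theorem in $C[0,1]$ as a hypothesis. Dette et al. (2020) prove such a theorem under $\varphi$-mixing, while Bastian and Kutta (2026) avoid it by high-dimensional Gaussian approximation.

The proof given here shares the operator viewpoint, but needs none of these limit theorems. It rests on three observations.

1. The normalized score sums are bounded in $L^2$, uniformly over the components. As the components are summable in norm, the triangle inequality controls the smoothing bias and reduces the limit theorem to finite dimensions.
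2. The coupling assumption on the errors is needed only through one moment that it implies. That moment controls the noise over the whole permitted range of knot numbers.
3. One localization inequality for the spline fit gives both its stability and its order of approximation.

The individual devices are classical and are credited where they appear. The contribution is to show that they suffice for the full result.

Section 2 gives the model, the assumptions and the statements. Section 3 decomposes the estimation error, and Section 4 records which assumptions are used. The proofs are in the Appendix.

## 2. Main results

Let the sequences $(\zeta_{tk})_{k\ge1}$, $t\in\mathbb Z$, be independent and identically distributed (iid), each with uncorrelated coordinates of mean 0 and variance 1. The functional moving average is

$$\xi_t(\cdot)=\sum_{k=1}^\infty \xi_{tk}\phi_k(\cdot),\qquad \xi_{tk}=\sum_{s=0}^\infty a_{sk}\zeta_{t-s,k}. \tag{2.1}$$

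The continuous functions $\phi_k$ are the rescaled principal components. The coefficients satisfy $\sum_s a_{sk}^2=1$ and $|a_{sk}|\le C_a\rho_a^s$ for some $\rho_a\in(0,1)$. Hence

$$A=\sup_k\sum_{s=0}^\infty|a_{sk}|<\infty .$$

Fix a spline order $p$ and a number $J_s$ of equally spaced interior knots, and put $K=J_s+1$. Let $\mathcal H$ be the space of $C^{p-2}$ functions on $[0,1]$ that are polynomials of degree less than $p$ on each interval $[i/K,(i+1)/K]$. Let $\hat\eta_t\in\mathcal H$ be the least squares fit to the points $(j/N,Y_{tj})$, $1\le j\le N$. The infeasible estimator and the spline estimator are

$$\bar m=n^{-1}\sum_{t=1}^n\eta_t,\qquad \hat m=n^{-1}\sum_{t=1}^n\hat\eta_t .$$

Write $\|f\|_\infty$ for the supremum norm on $[0,1]$. Let $\mathcal C^{(q,\mu)}$ be the class of functions for which

$$\|f\|_{q,\mu}=\sup_{x\ne y}\frac{|f^{(q)}(x)-f^{(q)}(y)|}{|x-y|^\mu}<\infty .$$

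The assumptions of Li and Yang (2023), with their labels, are as follows.

**(A1)** $m\in\mathcal C^{(q,\mu)}$, where $q\ge1$ is an integer and $\mu\in(0,1]$. Put $p^*=q+\mu$.

**(A2)** $\sigma\in\mathcal C^{(0,\nu)}$ for some $\nu\in(0,1]$, and $\sigma$ is bounded away from $0$ and $\infty$.

**(A3)** $n=n(N)\to\infty$ and $n=O(N^\theta)$ as $N\to\infty$, for some $\theta>0$.

**(A4)** The function in (2.3) below satisfies $\inf_xG_\varphi(x,x)>0$, and
$$\sum_k\left(\|\phi_k\|_\infty+\|\phi_k\|_{0,\mu}+\|\phi_k\|_{q,\mu}\right)<\infty .$$
Also $\sum_{k>k_n}\|\phi_k\|_\infty=o(n^{-1/2})$ for increasing integers $k_n=O(n^\omega)$, where $\omega>0$.

**(A5)** For some $\beta_2\in(0,1/2)$, $\gamma_2>1$ and iid $N(0,1)$ variables $Z_{tj}$,

$$\mathbb P\Big\{\max_{t\le n}\max_{\tau\le N}\Big|\sum_{j=1}^\tau(\varepsilon_{tj}-Z_{tj})\Big|>N^{\beta_2}\Big\}=O(N^{-\gamma_2}). \tag{2.2}$$

An analogous coupling, not used in this note, holds for the partial sums over $t$ of $\zeta_{tk}$, $k\le k_n$.

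**(A5′)** The $\varepsilon_{tj}$, $t,j\ge1$, are iid and independent of the $\zeta_{tk}$, and the $\zeta_{tk}$ have only finitely many distinct laws. The moments $\mathbb E|\zeta_{1k}|^{r_1}$ and $\mathbb E|\varepsilon_{11}|^{r_2}$ are finite for some $r_1>4+2\omega$ and $r_2>4+2\theta$.

**(A6)** $p\ge p^*$ and $J_s=N^\gamma d_N$, where $d_N+d_N^{-1}=O(\log^\vartheta N)$ for some $\vartheta>0$, and

$$\max\Big\{1-\nu,\ \frac{\theta}{2p^*}+\frac{2\theta}{r_1p^*}\Big\}<\gamma<1-\frac\theta2-\beta_2 .$$

**Remark 1.** Assumption (A5′) is counted among (A1)–(A6), since (A6) refers to it and the original proof uses it. Remark A.1 covers the readings in which only one of (A5) and (A5′) is imposed.

Put $b_k=\sum_{s\ge0}a_{sk}$, so that $b_k^2=1+2\sum_{s<s'}a_{sk}a_{s'k}$. With iid $N(0,1)$ variables $U_k$, define

$$G_\varphi(x,x')=\sum_{k=1}^\infty b_k^2\phi_k(x)\phi_k(x'),\qquad \varphi(x)=G_\varphi(x,x)^{-1/2}\sum_{k=1}^\infty b_kU_k\phi_k(x). \tag{2.3}$$

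Thus $\varphi$ is the centered Gaussian process whose covariance is the correlation function of $G_\varphi$. For $\alpha\in(0,1)$, let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\varphi\|_\infty$, and let $z_{1-\alpha/2}$ be the $(1-\alpha/2)$-quantile of $N(0,1)$. The next three statements contain those with the same numbers in Li and Yang (2023).

**Theorem 1.** *In model (2.1), suppose that $\sum_k\|\phi_k\|_\infty<\infty$ and $\inf_xG_\varphi(x,x)>0$, as is the case under (A4). Then, as $n\to\infty$, the process*

$$\varphi_n(x)=n^{1/2}G_\varphi(x,x)^{-1/2}\{\bar m(x)-m(x)\}$$

*converges in distribution to $\varphi$ in $C[0,1]$. Moreover, for all $\alpha\in(0,1)$ and $x\in[0,1]$,*

$$\mathbb P\{\|\varphi_n\|_\infty\le Q_{1-\alpha}\}\to1-\alpha,\qquad \mathbb P\{|\varphi_n(x)|\le z_{1-\alpha/2}\}\to1-\alpha .$$

**Theorem 2.** *Under (A1)–(A6),*

$$n^{1/2}\,\mathbb E\|\hat m-\bar m\|_\infty=O\Big\{n^{1/2}K^{-p^*}+\big(K^{1+\beta_2}/N\big)^{1/2}\Big\}=o(1).$$

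*In particular, $n^{1/2}\|\hat m-\bar m\|_\infty=o_p(1)$.*

**Corollary 1.** *Under (A1)–(A6), for each $\alpha\in(0,1)$, the band*

$$\hat m(x)\pm n^{-1/2}G_\varphi(x,x)^{1/2}Q_{1-\alpha}$$

*contains $m(x)$ for all $x\in[0,1]$ with probability tending to $1-\alpha$. With $z_{1-\alpha/2}$ in place of $Q_{1-\alpha}$, the coverage probability at each fixed $x$ tends to $1-\alpha$.*

## 3. Decomposition

For a random variable $X$, write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Define

$$T_{nk}^{(s)}=n^{-1/2}\sum_{t=1}^n\zeta_{t-s,k},\qquad S_{nk}=n^{-1/2}\sum_{t=1}^n\xi_{tk}=\sum_{s=0}^\infty a_{sk}T_{nk}^{(s)} .$$

Since $\|T_{nk}^{(s)}\|_2=1$, one has

$$n^{1/2}(\bar m-m)=\sum_{k=1}^\infty S_{nk}\phi_k,\qquad \mathbb E|S_{nk}|\le\|S_{nk}\|_2\le A. \tag{3.1}$$

The random series of functions in (2.1), (2.3) and (3.1) converge uniformly almost surely, because their coefficients are bounded in $L^1$ and $\sum_k\|\phi_k\|_\infty<\infty$.

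The least squares fit does not depend on the basis of $\mathcal H$, and it is convenient to use translates of one function. Note that $p\ge p^*>1$. Let $M$ be the B-spline of order $p$ with knots $0,1,\dots,p$. It is Lipschitz, takes values in $[0,1]$, and vanishes outside $(0,p)$. For every $K\ge1$, the restrictions to $[0,1]$ of

$$B_\ell(x)=M(Kx-\ell),\qquad -p<\ell<K,$$

form a basis of $\mathcal H$, see de Boor (2001). No other fact about splines is assumed.

For a function $y$ on the grid $\{j/N\}_{j=1}^N$, define the local averages and the Gram matrix

$$\Lambda_\ell y=\frac KN\sum_{j=1}^NB_\ell(j/N)\,y(j/N),\qquad \mathbf V=(\Lambda_\ell B_{\ell'})_{\ell,\ell'} .$$

Lemma A.1 shows that $\mathbf V$ is invertible for large $N$. The least squares fit to $y$ is then

$$Py=\sum_{\ell',\ell}B_{\ell'}\,(\mathbf V^{-1})_{\ell'\ell}\,\Lambda_\ell y, \tag{3.2}$$

and $Pf=f$ for $f\in\mathcal H$. Put $e(j/N)=n^{-1/2}\sigma(j/N)\sum_{t=1}^n\varepsilon_{tj}$. By linearity, $\hat m=P\bar m+n^{-1/2}Pe$. Since $P$ involves only $N$ point values, it can be applied to (3.1) term by term, which gives

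$$n^{1/2}(\hat m-\bar m)=n^{1/2}(Pm-m)+\sum_{k=1}^\infty S_{nk}(P\phi_k-\phi_k)+Pe. \tag{3.3}$$

## 4. Concluding remarks

The proofs use less than (A1)–(A6). The innovations need only two moments, and their coordinates need only be uncorrelated. Geometric decay of the filter enters only through $A<\infty$, and the sequence $k_n$ plays no role.

For oracle efficiency, the bounds (A.5) and (A.7) show that the following conditions suffice:

- (A1) holds, $p\ge p^*$, and $\sum_k(\|\phi_k\|_\infty+\|\phi_k\|_{q,\mu})<\infty$;
- $\sigma$ is bounded, and the errors are iid and centered with a finite moment of some order $r\ge2$;
- $nK^{-2p^*}\to0$ and $K^{1+2/r}/N\to0$.

The case $r=2$ is the spline analogue of the bandwidth condition in Degras (2008).

As in the original statements, the number of knots is deterministic and the band uses the true $G_\varphi$ and $Q_{1-\alpha}$. Data-driven versions are not considered here.

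## Appendix

### A.1 Preliminaries

The letter $C$ denotes constants that do not depend on $n$, $N$ or $K$. Three textbook results from probability are used.

- The multivariate central limit theorem for iid vectors with finite variance.
- The portmanteau theorem: $X_n\to_DX$ in a metric space if $\mathbb EF(X_n)\to\mathbb EF(X)$ for all bounded 1-Lipschitz functions $F$, see Billingsley (1999, Section 2).
- The Marcinkiewicz–Zygmund inequality: $\mathbb E|\sum_iX_i|^r\le C_r\mathbb E(\sum_iX_i^2)^{r/2}$ for independent centered $X_i$ and $r\ge2$, see Chow and Teicher (1997, Section 10.3).

By the triangle inequality in $L^{r/2}$, the last result gives

$$\Big\|\sum_iX_i\Big\|_r\le C\Big(\sum_i\|X_i\|_r^2\Big)^{1/2}. \tag{A.1}$$

Sup-norm stability of least squares splines is classical, see de Boor (1976) and Huang (2003). The proof below uses the idea of Demko et al. (1984) of approximating the inverse of a band matrix by polynomials in that matrix.

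**Lemma A.1.** *Let $p\ge p^*=q+\mu>1$ and $K/N\to0$. For large $N$, the matrix $\mathbf V$ is invertible, and for all grid functions $y$ and all $f\in\mathcal C^{(q,\mu)}$,*

$$\|Py\|_\infty\le C\max_\ell|\Lambda_\ell y|, \tag{A.2}$$

$$\|Pf-f\|_\infty\le CK^{-p^*}\|f\|_{q,\mu}. \tag{A.3}$$

PROOF. For a vector $\mathbf v$, one has $\mathbf v^\top\mathbf V\mathbf v=(K/N)\sum_j\{\sum_\ell v_\ell B_\ell(j/N)\}^2$. The terms with $j/N\in(i/K,(i+1)/K]$ form a Riemann sum with spacing $K/N$ for

$$\int_0^1\Big\{\sum_{d=0}^{p-1}v_{i-d}M(u+d)\Big\}^2du .$$

As $M$ is bounded and Lipschitz, the error is at most $C(K/N)\sum_dv_{i-d}^2$. The integral is a fixed quadratic form in $p$ variables, and it is positive definite by the basis property for $K=1$. Now sum over $0\le i<K$. Each $v_\ell$ occurs between $1$ and $p$ times, so for large $N$ the eigenvalues of $\mathbf V$ lie in a fixed interval $[c_0,c_1]$ with $0<c_0<c_1$.

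Hence $\mathbf V^{-1}=c_1^{-1}\sum_{i\ge0}(\mathbf I-\mathbf V/c_1)^i$. The $(\ell',\ell)$ entry of the $i$-th power has modulus at most $(1-c_0/c_1)^i$. It vanishes when $|\ell-\ell'|>pi$, because $\mathbf V_{\ell'\ell}=0$ for $|\ell-\ell'|\ge p$. Therefore

$$|(\mathbf V^{-1})_{\ell'\ell}|\le c_0^{-1}\rho^{|\ell-\ell'|},\qquad \rho=(1-c_0/c_1)^{1/p}<1 .$$

At most $p$ of the values $B_{\ell'}(x)$ are nonzero, and these have $|Kx-\ell'|<p$. So (3.2) gives the localization inequality

$$|Py(x)|\le C\sum_\ell\rho^{|Kx-\ell|}\,|\Lambda_\ell y|,\qquad x\in[0,1], \tag{A.4}$$

and (A.2) follows.

For (A.3), fix $x$ and let $f_x$ be the Taylor polynomial of $f$ at $x$ of degree $q$. Since $q<p$, it belongs to $\mathcal H$, and so $Pf(x)-f(x)=P(f-f_x)(x)$. The support of $B_\ell$ contains at most $(p+1)N/K$ grid points, and at each such point $u$,

$$|f(u)-f_x(u)|\le\|f\|_{q,\mu}|u-x|^{p^*}\le\|f\|_{q,\mu}K^{-p^*}(|Kx-\ell|+p)^{p^*}.$$

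Applying (A.4) to $y=f-f_x$ gives

$$|Pf(x)-f(x)|\le C\|f\|_{q,\mu}K^{-p^*}\sum_{\ell\in\mathbb Z}\rho^{|Kx-\ell|}(|Kx-\ell|+p)^{p^*}.$$

The last sum is bounded uniformly in $x$ and $K$. ∎

The next lemma is an instance of the principle that a rate of Gaussian coupling forces moments, which goes back to Breiman (1967).

**Lemma A.2.** *If the $\varepsilon_{tj}$ are iid and satisfy (2.2), then $\mathbb E|\varepsilon_{11}|^{2/\beta_2}<\infty$.*

PROOF. Outside the event in (2.2), $|\varepsilon_{1j}-Z_{1j}|\le2N^{\beta_2}$ for all $j\le N$. Put $W=|\varepsilon_{11}/3|^{1/\beta_2}$. By independence and the normal tail bound,

$$1-e^{-N\mathbb P(W>N)}\le\mathbb P\Big(\max_{j\le N}|\varepsilon_{1j}|>3N^{\beta_2}\Big)\le CN^{-\gamma_2}+2Ne^{-N^{2\beta_2}/2}.$$

Thus $N\,\mathbb P(W>N)=O(N^{-\gamma_2})$. This is summable over $N$, so $\mathbb EW^2<\infty$. ∎

### A.2 Proof of Theorem 2

Assumption (A6) gives $K/N\to0$, so Lemma A.1 applies. By (A.3) and (3.1), the first two terms of (3.3) have total expected supremum norm at most

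$$CK^{-p^*}\Big(n^{1/2}\|m\|_{q,\mu}+A\sum_k\|\phi_k\|_{q,\mu}\Big)\le Cn^{1/2}K^{-p^*}. \tag{A.5}$$

This tends to zero because $\gamma>\theta/(2p^*)$.

For the third term, write

$$\Lambda_\ell e=n^{-1/2}\sum_{t=1}^n\sum_{j=1}^Nw_{\ell j}\varepsilon_{tj},\qquad w_{\ell j}=\frac KNB_\ell(j/N)\sigma(j/N). \tag{A.6}$$

For each $\ell$, at most $CN/K$ weights are nonzero and each has modulus at most $CK/N$. Hence $\sum_jw_{\ell j}^2\le CK/N$. If $r\ge2$ and $\mathbb E|\varepsilon_{11}|^r<\infty$, then (A.1) gives $\|\Lambda_\ell e\|_r\le C(K/N)^{1/2}$. By (A.2),

$$\mathbb E\|Pe\|_\infty\le C\Big(\sum_\ell\mathbb E|\Lambda_\ell e|^r\Big)^{1/r}\le C\big(K^{1+2/r}/N\big)^{1/2}. \tag{A.7}$$

Lemma A.2 allows $r=2/\beta_2$. The bound then tends to zero, because $\gamma(1+\beta_2)<(1-\beta_2)(1+\beta_2)<1$. ∎

**Remark A.1.** Either of (A5) and (A5′) may be dropped, in the following sense.

When only (A5′) is imposed, Li and Yang (2023) derive (A5) with an exponent $\beta_2>(2+\theta)/r_2$, which then enters (A6). In that case $2/\beta_2<r_2$, and the proof above applies without Lemma A.2.

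When only (A5) is imposed, the errors need not be iid. The conclusion $n^{1/2}\|\hat m-\bar m\|_\infty=o_p(1)$ still holds, by the summation by parts used in their paper. The bound (A.5) is unchanged. In (A.6), write $\varepsilon_{tj}=Z_{tj}+D_{tj}$, and apply (A.7) to the $Z_{tj}$. By (A2) and $\gamma>1-\nu$,

$$|w_{\ell,j+1}-w_{\ell j}|\le C(K/N)(K/N+N^{-\nu})\le C(K/N)^2,$$

and for each $\ell$ at most $CN/K$ of these differences are nonzero. So, outside the event in (2.2), for all $t$ and $\ell$,

$$\Big|\sum_jw_{\ell j}D_{tj}\Big|\le N^{\beta_2}\Big(|w_{\ell N}|+\sum_{j<N}|w_{\ell,j+1}-w_{\ell j}|\Big)\le CKN^{\beta_2-1}.$$

By (A.2), the $D_{tj}$ then contribute at most $Cn^{1/2}KN^{\beta_2-1}$ to $\|Pe\|_\infty$. This tends to zero because $\gamma<1-\theta/2-\beta_2$.

### A.3 Proof of Theorem 1

The first step is the usual replacement of a moving average sum by a multiple of the innovation sum, see Phillips and Solo (1992). The difference $T_{nk}^{(s)}-T_{nk}^{(0)}$ is $n^{-1/2}$ times a signed sum of $2\min(s,n)$ distinct innovations. For each $k$, dominated convergence therefore gives

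$$\|S_{nk}-b_kT_{nk}^{(0)}\|_2\le\sum_s|a_{sk}|\{2\min(s/n,1)\}^{1/2}\to0 .$$

For fixed $L$, the vectors $(\zeta_{tk})_{k\le L}$ are iid with identity covariance matrix. By the multivariate central limit theorem,

$$(S_{nk})_{k\le L}\to_D(b_kU_k)_{k\le L}. \tag{A.8}$$

The second step is a truncation, as in Billingsley (1999, Theorem 3.2). The function $G_\varphi(x,x)$ is continuous, since its series converges uniformly, and it is bounded away from zero. So the functions $g_k(x)=G_\varphi(x,x)^{-1/2}\phi_k(x)$ are continuous, $\sum_k\|g_k\|_\infty<\infty$, and

$$\varphi_n=\sum_kS_{nk}g_k,\qquad\varphi=\sum_kb_kU_kg_k .$$

By (3.1) and $|b_k|\le A$, the part of either series with $k>L$ has expected supremum norm at most $\delta_L=A\sum_{k>L}\|g_k\|_\infty$. Let $F$ be bounded and 1-Lipschitz on $C[0,1]$. The map $\mathbf u\mapsto F(\sum_{k\le L}u_kg_k)$ is bounded and continuous on $\mathbb R^L$, so (A.8) gives

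$$\limsup_{n\to\infty}|\mathbb EF(\varphi_n)-\mathbb EF(\varphi)|\le2\delta_L .$$

Letting $L\to\infty$ proves that $\varphi_n\to_D\varphi$. Since $\varphi(x)\sim N(0,1)$, the pointwise assertion follows.

For the simultaneous assertion, it remains to show that $\|\varphi\|_\infty$ has no atoms. Li and Yang (2023) use this implicitly, and Tsirelson (1975) gives the general theory. Here a standard convexity argument suffices.

There is no atom at $0$, because $\varphi(0)\sim N(0,1)$. Fix $c>0$ and condition on $R_L=\sum_{k>L}b_kU_kg_k$. If $\|R_L\|_\infty<c$, the convex function

$$\mathbf u\mapsto\Big\|\sum_{k\le L}b_ku_kg_k+R_L\Big\|_\infty,\qquad\mathbf u\in\mathbb R^L,$$

is less than $c$ at the origin. It therefore equals $c$ at most once on each ray from the origin. By polar coordinates, its level set at $c$ has Lebesgue measure zero. The vector $(U_k)_{k\le L}$ has a density and is independent of $R_L$, so

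$$\mathbb P(\|\varphi\|_\infty=c)\le\mathbb P(\|R_L\|_\infty\ge c)\le\delta_L/c\to0\qquad(L\to\infty).$$

Hence $\mathbb P(\|\varphi_n\|_\infty\le Q_{1-\alpha})\to\mathbb P(\|\varphi\|_\infty\le Q_{1-\alpha})=1-\alpha$. ∎

PROOF OF COROLLARY 1. By Theorem 2 and $\inf_xG_\varphi(x,x)>0$, replacing $\bar m$ by $\hat m$ changes $\varphi_n$ by $o_p(1)$ in supremum norm. By Slutsky's theorem, the resulting process also converges in distribution to $\varphi$. Both coverage statements follow, since $\|\varphi\|_\infty$ and $|\varphi(x)|$ have no atoms. ∎
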